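\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exa}{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ph}{\widehat{\Psi}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\EB}{\widehat{\theta}_a^{EB}}
\newcommand{\tB}{\widetilde{\theta}_a}
\allowdisplaybreaks

\begin{document}
\title{A Direct Proof of the Coverage Expansion for an Empirical Bayes Confidence Region in the Multivariate Fay-Herriot Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multivariate Fay-Herriot model, Ito and Kubokawa expanded to second order the coverage probability of an ellipsoid centered at the empirical best linear unbiased predictor.
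We give a short proof of this expansion by conditioning on the data and expanding one normal density.
The proof uses no characteristic function and no independence property of the residuals.
It does not require the covariance estimator to be even or translation invariant, and its error is uniform in the radius.
We also repair the printed statement, in which one coefficient has an extra factor and two conditions are tacit.
Examples show that each repair is needed.
\end{abstract}

\section{Introduction}

The model of Fay and Herriot (1979) and its multivariate version by Fay (1987) predict the mean of a small area by shrinking a direct survey estimate toward a regression fit.
The amount of shrinkage is estimated from $m$ areas, and the result is the empirical best linear unbiased predictor (EBLUP).
A confidence set that ignores this estimation misses its nominal level by a term of order $m^{-1}$.
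An analytical correction requires the exact form of that term.

\medskip
For a scalar mean, the problem was studied by Cox (1975), Datta, Ghosh, Smith and Lahiri (2002), Chatterjee, Lahiri and Li (2008), Diao, Smith, Datta, Maiti and Opsomer (2014) and Yoshimori and Lahiri (2014).
For a mean vector, the expansion is Theorem 1 of Ito and Kubokawa (2018).
Later work includes bootstrap intervals for linear combinations by Saegusa, Sugasawa and Lahiri (2020) and bootstrap ellipsoids in factor models by Wang, Hui, Tanaka and Welsh (2026).
We know of no other proof of the expansion itself.

\medskip
The original proof has four stages.
It uses invariance, in the manner of Kackar and Harville (1984), to find the law of the prediction error given the residuals.
It then expands the inverse matrix in the Mahalanobis distance, expands the characteristic function of the distance, and inverts the result term by term.
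The remainder is not tracked through the inversion.

\medskip
In this paper we condition on all the data.
The small area mean is then exactly normal, whatever estimator is used, so the first stage is unnecessary.
The other three are replaced by a single second-order expansion of a normal density, whose remainder is bounded directly.
The ingredients are classical.
Expanding a posterior normal probability is a standard method in the scalar case; see Chatterjee et al.\ (2008).
Taylor expansions of the normal content of a perturbed ellipsoid occur in James (1954) and Guttman (1970), and the radial identity (\ref{eqn:radial}) is familiar from elliptical truncation (Tallis, 1963).
The linearization of the EBLUP is of the type used by Prasad and Rao (1990), and the device of deleting one area is taken from Ito and Kubokawa (2018).
All that we use from these sources is proved below.

\medskip
Read literally, the printed theorem is false, so we state precisely how ours differs from it.
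(We refer throughout to the arXiv version, and have not compared the journal version.)
First, the printed coefficient $B_1$ contains one factor $H^{-1}$ too many, and we remove it.
Second, the rate $\Ph-\Psi=O(m^{-1/2})$ for the covariance estimator is assumed without a mode of convergence, although the proof takes expectations of cubic remainders.
We read it as a bound on one moment of order $p>2$.
Third, the proof of their Lemma 3 uses that deleting one area changes $\Ph$ by $O_p(m^{-1})$, which does not follow from the listed conditions.
We prove an expansion without this property.
It has one additional term, which is negligible under a weaker form of the property.

\medskip
Section \ref{sec:model} sets out the model and the conditions.
Section \ref{sec:cr} states the expansion and deduces the corrected region.
Section \ref{sec:cond} checks the conditions for the Prasad-Rao type estimator and gives a counterexample for each of the three repairs.
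The whole proof of the theorem is in the Appendix.

\section{The Model and the Empirical Best Linear Unbiased Predictor}
\label{sec:model}

We observe $y=(y_1^\top,\ldots,y_m^\top)^\top$, where
$$
y_i=\theta_i+\varepsilon_i,\qquad \theta_i=X_i\beta+v_i,\qquad
v_i\sim\Nc_k(0,\Psi),\qquad \varepsilon_i\sim\Nc_k(0,D_i),
$$
and all $v_i$ and $\varepsilon_i$ are independent.
The $k\times s$ matrices $X_i$ and the matrices $D_i$ are known, while $\beta$ and $\Psi>0$ are unknown.
The parameters, the area of interest $a$ and its matrix $X_a$ are fixed as $m\to\infty$.
Put
$$
u_i=y_i-X_i\beta,\qquad \Sigma_i=\Psi+D_i,\qquad A=D_a\Sigma_a^{-1}.
$$
The $u_i$ are independent $\Nc_k(0,\Sigma_i)$ vectors, and the formula for a conditional normal law gives
\begin{equation}
\theta_a\mid y\sim\Nc_k(\tB,G_1),\qquad \tB=y_a-Au_a,\qquad
G_1=D_a-D_a\Sigma_a^{-1}D_a=(\Psi^{-1}+D_a^{-1})^{-1}.
\label{eqn:post}
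\end{equation}
Define also
\begin{gather*}
J=\frac1m\sum_{i=1}^mX_i^\top\Sigma_i^{-1}X_i,\qquad
\bh(\Psi)=J^{-1}\frac1m\sum_{i=1}^mX_i^\top\Sigma_i^{-1}y_i,\\
G_2=\frac1mAX_aJ^{-1}X_a^\top A^\top,\qquad H=G_1+G_2.
\end{gather*}
Let $\Ph=\Ph(y)$ be a symmetric estimator of $\Psi$.
A hat on $\Sigma_i$, $J$, $G_1$, $G_2$ or $H$ means that $\Psi$ is replaced by $\Ph$.
The EBLUP and its squared Mahalanobis distance from $\theta_a$ are
$$
\EB=y_a-D_a\Sh_a^{-1}\{y_a-X_a\bh(\Ph)\},\qquad
Q=(\EB-\theta_a)^\top\widehat H^{-1}(\EB-\theta_a).
$$
Where an inverse fails to exist, $Q$ may be given any value.

\medskip
We write $\Delta=\Ph-\Psi$, and use $\|\cdot\|$ for the Euclidean and operator norms.
We keep the numbering of conditions in Ito and Kubokawa (2018).
Their (H1) and (H2) say that $\Ph$ is even and translation invariant, and are not assumed here.
The others are as follows.

\medskip
(H3) $E[\Delta]=o(m^{-1})$, and $E\|\Delta\|^p=O(m^{-p/2})$ for some $p>2$.

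\smallskip
(H4) The dimensions $k$ and $s$ are fixed.

\smallskip
(H5) $\underline d\,I\le D_i\le\overline d\,I$ for all $i$ and $m$, with constants $0<\underline d\le\overline d<\infty$.

\smallskip
(H6) $m^{-1}\sum_iX_i^\top X_i$ has a positive definite limit.

\medskip\noindent
The weak form of their deletion property is

\medskip
(H7) $\Ph=\Ph_{(-a)}+o_p(m^{-1/2})$ for some function $\Ph_{(-a)}$ of $(u_i)_{i\ne a}$.

\medskip
Under (H4)--(H6) and for large $m$, the matrices $\Sigma_i$, $J$, $G_1$, $H$ and their inverses are uniformly bounded.
Moreover, $G_2=O(m^{-1})$ and $\sum_i\|X_i\|^2=O(m)$.

\medskip
One convention handles all remainders.
Let $r=\|\Delta\|+m^{-1/2}$, and write $Y=O_*(r^j)$ if $\|Y\|\le r^j\xi$ for a random variable $\xi\ge0$ each of whose moments is bounded in $m$.
These orders multiply in the usual way, and a centered normal vector of fixed dimension with covariance $O(m^{-1})$ is $O_*(r)$.
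By (H3) and H\"older's inequality, $mr^2\xi$ is bounded in $L^q$ for $1<q<p/2$.
Hence
\begin{equation}
Y=O_*(r^2)\quad\Longrightarrow\quad mY\text{ is uniformly integrable.}
\label{eqn:ui}
\end{equation}
Two vectors of order $O_*(r)$ will be used:
\begin{equation}
\delta=\bh(\Psi)-\beta=J^{-1}\frac1m\sum_{i=1}^mX_i^\top\Sigma_i^{-1}u_i\sim\Nc_s(0,m^{-1}J^{-1}),
\qquad
\tau=A(\Delta\Sigma_a^{-1}u_a+X_a\delta).
\label{eqn:tau}
\end{equation}

\begin{lem}\label{lem:lin}
Assume {\rm (H4)--(H6)}, and suppose that $\|\Delta\|\le\eta_m$ for constants $\eta_m\to0$.
Then
\begin{gather*}
\EB-\tB=\tau+O_*(r^2),\\
\widehat G_1=G_1+A\Delta A^\top-A\Delta\Sigma_a^{-1}\Delta A^\top+O_*(r^3),\qquad
\widehat G_2=G_2+O_*(r^3).
\end{gather*}
\end{lem}

\section{Coverage Probability and the Corrected Confidence Region}
\label{sec:cr}

Let $F_n$ and $f_n$ be the distribution function and the density of $\chi^2_n$.
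Given $y$, the coverage probability is the normal content of a slightly shifted and distorted ball.
The next lemma evaluates it.
For a symmetric matrix $K$, put $c(K)=(\tr K)^2+2\tr(K^2)$.

\begin{lem}\label{lem:ball}
Let $z\sim\Nc_k(0,I)$, let $b\in\mathbb R^k$, and let $K$ be symmetric with $I+K>0$.
For all $x>0$,
\begin{align*}
&P\{(z+b)^\top(I+K)^{-1}(z+b)\le x\}\\
&\qquad=F_k(x)+\Big\{\tr K-\|b\|^2-\tr(K^2)+\frac{c(K)}4\Big\}f_{k+2}(x)-\frac{c(K)}4f_{k+4}(x)+O(\rho^3),
\end{align*}
where $\rho=\|b\|+\|K\|$ and the implied constant depends only on $k$.
\end{lem}

Let $K_a=H^{-1/2}(\widehat G_1-G_1)H^{-1/2}$ and $G_3=A\,E[\Delta\Sigma_a^{-1}\Delta]\,A^\top$, and define
\begin{equation}
B_1=-\tfrac12E[\tr(K_a^2)],\qquad
B_2=-\tfrac18E[c(K_a)],\qquad
B_3=\tr(H^{-1}G_3).
\label{eqn:B}
\end{equation}
If $\Ph$ can have a negative eigenvalue, we set $K_a=0$ on that event, since otherwise these moments need not exist.
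The coefficients $B_2$ and $B_3$ are those of Ito and Kubokawa (2018), whose $B_1$ has $K_aH^{-1}K_a$ in place of $K_a^2$.
Finally, let
$$
R=\tr\{G_1^{-1}(E[\tau\tau^\top]-G_2-G_3)\}.
$$

\begin{thm}\label{thm:main}
Assume {\rm (H3)--(H6)}.

{\rm (1)} The numbers $B_1$, $B_2$, $B_3$ and $R$ are $O(m^{-1})$, and uniformly in $x>0$,
$$
P(Q\le x)=F_k(x)+\{2(B_1-B_3-B_2)-R\}f_{k+2}(x)+2B_2f_{k+4}(x)+o(m^{-1}).
$$

{\rm (2)} If {\rm (H7)} also holds, then $R=o(m^{-1})$.
Thus, uniformly in $x>0$,
\begin{equation}
P(Q\le x)=F_k(x)+2(B_1-B_3-B_2)f_{k+2}(x)+2B_2f_{k+4}(x)+o(m^{-1}).
\label{eqn:main}
\end{equation}
\end{thm}

By part (1), an estimator satisfying (H3) obeys (\ref{eqn:main}) if and only if $R=o(m^{-1})$.
The theorem therefore covers every such estimator for which (\ref{eqn:main}) is true.

\medskip
The Bartlett-type correction of Ito and Kubokawa (2018) follows.
Choose $x$ with $F_k(x)=1-\alpha$, and put
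$$
h^*=-\frac2k\Big(B_1-B_3-B_2+\frac{B_2\,x}{k+2}\Big).
$$

\begin{cor}
Assume {\rm (H3)--(H7)}.
Let $h_m(\cdot)$ be functions such that $h_m(\Psi)=h^*+o(m^{-1})$ and the $mh_m$ are equicontinuous at $\Psi$.
Then $P[Q\le\{1+h_m(\Ph)\}x]=1-\alpha+o(m^{-1})$.
\end{cor}

\begin{proof}
Fix $\epsilon>0$.
By equicontinuity and Markov's inequality, $|h_m(\Ph)-h^*|\le\epsilon/m$ outside an event of probability $O(m^{-p/2})$.
Up to $o(m^{-1})$, the coverage thus lies between the two numbers $P\{Q\le(1+h^*\pm\epsilon/m)x\}$.
Since $xf_n(x)=nf_{n+2}(x)$, (\ref{eqn:main}) shows that these equal $1-\alpha\pm\epsilon xf_k(x)/m+o(m^{-1})$.
Now let $\epsilon\to0$.
\end{proof}

\section{Examination of the Conditions}
\label{sec:cond}

Nothing in this section is used in the proof of Theorem \ref{thm:main}.

\medskip
We first check (H3) and (H7) for the bias-corrected Prasad-Rao type estimator of Ito and Kubokawa (2018).
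Let $\Ph_0=m^{-1}\sum_i(\hat u_i\hat u_i^\top-D_i)$, where $\hat u_i=u_i-X_i(\bh^{OLS}-\beta)$ are the ordinary least squares residuals.
Multiplying out gives
\begin{equation}
\Ph_0-\Psi=\frac1m\sum_{i=1}^m(u_iu_i^\top-\Sigma_i)+W.
\label{eqn:PR}
\end{equation}
Each entry of $W$ is a sum of a fixed number of products of two centered normal variables with variances $O(m^{-1})$, so $W$ is $O(m^{-1})$ in $L^4$.
The bias of $\Ph_0$ is an affine function of $\Psi$, and its coefficients are therefore $O(m^{-1})$.
Subtracting the value of this function at $\Ph_0$ preserves the form (\ref{eqn:PR}) and leaves a bias of $O(m^{-2})$.
This gives (H3) with $p=4$, and omitting the term $i=a$ gives (H7).
Any modification of size $o_p(m^{-1/2})$, such as their positive definite one, inherits (H7).

\medskip
We next show that the three repairs are needed.
Take $k=s=1$, $X_i=D_i=1$, $a=1$ and true value $\Psi=1$.
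Then $\Sigma_i=2$, $A=G_1=1/2$, and $\bh(\Ph)=\bar y$.
Let $S=\max(V-1,0)$, where $V$ is the unbiased sample variance of $y_6,\ldots,y_m$.
This estimator satisfies (H1)--(H7), and $mE[(S-1)^2]\to8$.

\begin{exa}[The coefficient $B_1$]
For $\Ph=S$ we have $K_a=\Delta/2+O_*(r^2)$ and $|K_a|\le|\Delta|$, so $mB_1\to-1$.
The printed coefficient is $H^{-1}B_1=-2/m+o(m^{-1})$.
By Theorem \ref{thm:main}, the printed expansion is wrong by $2f_3(x)/m+o(m^{-1})$.
The error can also be seen without the theorem: a change of the unit of measurement leaves $Q$, $B_2$ and $B_3$ fixed but rescales the printed $B_1$.
It arises in the original expansion of $\widehat H^{-1}$, whose quadratic term has $H^{-2}$ in the middle instead of $H^{-1}$.
\end{exa}

\begin{exa}[The deletion property]
Let $\zeta=(y_1-y_2)(y_3-y_4)$ and $\Ph=\max(S+m^{-1/2}\zeta,0)$.
The positive part acts with probability $O(m^{-2})$ and, as in Step 1 of the proof of Theorem \ref{thm:main}, affects the bias and $R$ only by $o(m^{-1})$.
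Thus (H1)--(H6) hold, and we may compute with $\Delta=S-1+m^{-1/2}\zeta$.
Since $S$ is independent of $(u_1,\zeta)$, and $\zeta$ changes sign when $y_3$ and $y_4$ are exchanged,
$$
R=\frac18\Cov(\Delta^2,u_1^2)+\frac12E[\Delta u_1\bar u]
=\frac{\Cov(\zeta^2,u_1^2)}{8m}+o(m^{-1})=\frac4m+o(m^{-1}).
$$
Hence (\ref{eqn:main}) does not follow from (H1)--(H6).
\end{exa}

\begin{exa}[The moment condition]
Let $\zeta\in\{-1,0,1\}$ be a function of the Cauchy variable $(y_2-y_3)/(y_4-y_5)$ with $P(\zeta=1)=P(\zeta=-1)=1/m$.
Then $\Ph=(1+\zeta/2)S$ satisfies (H1)--(H7), except that (H3) holds with $p=2$ in place of $p>2$.
The variable $\zeta$ is independent of $(\theta_1,y_1,\bar y,S)$.
If an estimator converges in probability to $\psi>0$, the corresponding $Q$ converges in law to $\chi_1^2(1+\psi^2)/\{\psi(1+\psi)\}$.
Conditioning on $\zeta$, we find that $P(Q\le x)$ equals its value for the estimator $S$ plus
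$$
m^{-1}\{F_1(3x/5)+F_1(15x/13)-2F_1(x)\}+o(m^{-1}).
$$
The function in braces has exact order $x^{-1/2}e^{-3x/10}$ as $x\to\infty$.
It is thus outside the linear span of $f_3$ and $f_5$, which is closed under pointwise limits.
No expansion of the form (\ref{eqn:main}) can then hold for all $x$.
So neither $p=2$ nor $\Delta=O_p(m^{-1/2})$ suffices.
\end{exa}

\section{Appendix: proofs}

\subsection{Proof of Lemma \ref{lem:lin}}

For large $m$, the Neumann series gives, uniformly in $i$ and with a nonrandom constant,
\begin{equation}
\Sh_i^{-1}=\Sigma_i^{-1}-\Sigma_i^{-1}\Delta\Sigma_i^{-1}
+\Sigma_i^{-1}\Delta\Sigma_i^{-1}\Delta\Sigma_i^{-1}+O(r^3).
\label{eqn:neumann}
\end{equation}
With $i=a$, this is the assertion about $\widehat G_1=D_a-D_a\Sh_a^{-1}D_a$.
It also gives $\widehat J^{-1}=J^{-1}+O(r)$, and so $\widehat G_2-G_2=O(r/m)=O(r^3)$.

Next, (\ref{eqn:neumann}) implies
$$
\frac1m\sum_{i=1}^mX_i^\top(\Sh_i^{-1}-\Sigma_i^{-1})u_i=O_*(r^2).
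$$
Indeed, in the part linear in $\Delta$, each of the $k^2$ entries of $\Delta$ multiplies a centered normal vector with covariance $O(m^{-1})$.
The rest is at most a constant times $r^2m^{-1}\sum_i\|X_i\|\,\|u_i\|$, and this average has bounded moments by Minkowski's inequality.
Hence $\bh(\Ph)-\beta=\widehat J^{-1}\{J\delta+O_*(r^2)\}=\delta+O_*(r^2)$.
Substituting this and (\ref{eqn:neumann}) into the identity
$$
\EB-\tB=D_a(\Sigma_a^{-1}-\Sh_a^{-1})u_a+D_a\Sh_a^{-1}X_a\{\bh(\Ph)-\beta\}
$$
gives $\tau+O_*(r^2)$.
\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:ball}}

We omit the argument $x$.
Since $f_{k+2}$ and $f_{k+4}$ are bounded, the claim is trivial for $\rho>1/2$, so let $\rho\le1/2$.
The vector $w=(I+K)^{-1/2}(z+b)$ has density proportional to $e^{\ell(w)}e^{-\|w\|^2/2}$, where
$$
\ell(w)=b^\top(I+K)^{1/2}w-\tfrac12w^\top Kw.
$$
The required probability is $P(\|w\|^2\le x)$, and therefore equals
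\begin{equation}
F_k+\frac{L(e^\ell)}{E[e^{\ell(z)}]},\qquad\text{where}\quad
L(g)=E\big[g(z)\{\one(\|z\|^2\le x)-F_k\}\big].
\label{eqn:ratio}
\end{equation}
If $g$ is a homogeneous polynomial of degree $j$, then
\begin{equation}
L(g)=(F_{k+j}-F_k)\,E[g(z)],
\label{eqn:radial}
\end{equation}
because $z/\|z\|$ is independent of $\|z\|$ and $t^{j/2}f_k(t)$ is proportional to $f_{k+j}(t)$.
In particular, $L$ vanishes on constants and on terms of odd degree.

Since $|\ell(z)|\le\rho(2\|z\|+\|z\|^2/2)\le\|z\|+\|z\|^2/4$, we have $E[|\ell(z)|^3e^{|\ell(z)|}]=O(\rho^3)$.
We may thus replace $e^\ell$ by $1+\ell+\ell^2/2$ in both expectations in (\ref{eqn:ratio}), at a cost of $O(\rho^3)$.
The part of degree two of this polynomial has mean $(\|b\|^2-\tr K)/2+O(\rho^3)$.
The part of degree four has mean $E[(z^\top Kz)^2]/8=c(K)/8$.
By (\ref{eqn:radial}) and the identity $F_{n+2}-F_n=-2f_{n+2}$,
$$
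L(e^\ell)=(\tr K-\|b\|^2)f_{k+2}-\frac{c(K)}4(f_{k+2}+f_{k+4})+O(\rho^3).
$$
The denominator in (\ref{eqn:ratio}) is $1-\tr K/2+O(\rho^2)$, and is at least $e^{-k/4}$ by Jensen's inequality.
Up to $O(\rho^3)$, dividing by it adds $\frac12(\tr K)^2f_{k+2}=\{c(K)/2-\tr(K^2)\}f_{k+2}$, which proves the lemma.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1: truncation.}
For nonnegative definite $\Ph$, the identity $\widehat G_1-G_1=D_a\Sh_a^{-1}\Delta A^\top$ and (H5) give $K_a=O(\|\Delta\|)$.
So $B_1$, $B_2$, $B_3$ and $R$ are expectations of $O_*(r^2)$ variables, and are $O(m^{-1})$ by (\ref{eqn:ui}).

Let $\eta_m=m^{-\gamma}$ with $0<\gamma<1/2-1/p$, and let $\Omega=\{\|\Delta\|>\eta_m\}$.
By (H3),
$$
E[(1+\|\Delta\|)\one_\Omega]\le2\eta_m^{-p}E\|\Delta\|^p=o(m^{-1}).
$$
Redefine $\Ph$ to be $\Psi$ on $\Omega$; it is still a function of $y$.
This changes $P(Q\le x)$ and $E[\Delta]$ by $o(m^{-1})$.
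By (\ref{eqn:ui}), it also changes $B_1$, $B_2$, $B_3$ and $R$ by $o(m^{-1})$.
In proving part (1), we may therefore assume $\|\Delta\|\le\eta_m$.
Then $\Ph>0$ for large $m$, and Lemma \ref{lem:lin} applies.
Moreover $r\le\eta_m+m^{-1/2}$, so every $O_*(r^3)$ variable has expectation $o(m^{-1})$.

\medskip
\emph{Step 2: proof of part {\rm (1)}.}
By (\ref{eqn:post}), $z=G_1^{-1/2}(\tB-\theta_a)$ is standard normal and independent of $y$.
We have exactly
$$
Q=(z+b)^\top(I+K)^{-1}(z+b),\qquad
b=G_1^{-1/2}(\EB-\tB),\qquad
K=G_1^{-1/2}(\widehat H-G_1)G_1^{-1/2},
$$
where $b$ and $K$ are functions of $y$.
By Lemma \ref{lem:lin}, both are $O_*(r)$.
The same lemma and $E[\Delta]=o(m^{-1})$ give
\begin{align*}
E[\tr K]&=\tr\{G_1^{-1}(G_2-G_3)\}+o(m^{-1}),\\
E\|b\|^2&=\tr\{G_1^{-1}(G_2+G_3)\}+R+o(m^{-1}).
\end{align*}
The terms in $G_2$ cancel on subtraction.
Since $H-G_1$ and $\widehat G_2$ are $O(m^{-1})$, we also have $\tr(G_1^{-1}G_3)=B_3+O(m^{-2})$ and $K=K_a+O_*(r^2)$.
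Thus, up to $o(m^{-1})$,
$$
E[\tr K-\|b\|^2]=-2B_3-R,\qquad E[\tr(K^2)]=-2B_1,\qquad E[c(K)]=-8B_2.
$$
Apply Lemma \ref{lem:ball} conditionally on $y$ and take expectations.
Its remainder is $O_*(r^3)$ uniformly in $x$, and part (1) follows.

\medskip
\emph{Step 3: proof of part {\rm (2)}.}
Let $T=\sqrt m\,(\Delta,\delta)$.
By (\ref{eqn:tau}), each entry of $m\tau\tau^\top$ is a linear combination, with bounded nonrandom coefficients, of finitely many products $g_1(T)g_2(u_a)$.
Here $g_1$ is a monomial of degree two and $g_2$ is a monomial of degree at most two.
If every $E[g_1g_2]$ is replaced by $E[g_1]E[g_2]$, then $E[\tau\tau^\top]$ becomes $G_3+G_2$, because $E[u_a]=0$, $E[u_au_a^\top]=\Sigma_a$ and $E[\delta\delta^\top]=m^{-1}J^{-1}$.
It is therefore enough to show that $\Cov(g_1(T),g_2(u_a))\to0$.

Replacing $\Ph$ by $\Ph_{(-a)}$ and omitting the term $i=a$ from the sum in (\ref{eqn:tau}) changes $T$ by $o_p(1)$, and makes it independent of $u_a$.
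Hence every subsequential weak limit of the tight sequence $(T,u_a)$ is a product law.
The variables $g_1(T)g_2(u_a)$ and $g_1(T)$ are uniformly integrable by (\ref{eqn:ui}), and so is $g_2(u_a)$.
The covariance thus tends to zero along every weakly convergent subsequence, and hence along the whole sequence.
\hfill$\Box$

\end{document}
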